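# Exactness of Decomposition Branching by Rounding Left-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halbig, Oertel, and Weninger proved that Decomposition Branching is finite and exact if its branching inequalities are rounded according to the $\Delta$-regularity of the matrix of the continuous variables. We give a short, self-contained proof of this theorem. The idea is to move the rounding from the right-hand sides to the left-hand sides. In this form a branching sees a point only through a list of integers, and it removes all points that have the same list as the LP solution. This gives termination. At an optimal lattice point the rounding has no effect, which gives exactness.

**Keywords:** Mixed-integer programming · Decomposition Branching · Finite termination · $\Delta$-regularity

## 1 Introduction

Let integer data $A\in\mathbb Z^{m\times n}$, $B\in\mathbb Z^{m\times \ell}$, $g\in\mathbb Z^m$, $c\in\mathbb Z^n$, and $d\in\mathbb Z^\ell$ define the problem

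$$\min\{c^\top x+d^\top y \mid Ax+By\ge g,\ x\ge 0,\ y\ge 0,\ y\in\mathbb Z^\ell\}. \tag{1}$$

We write $v=(x,y)$ for the variables, $f(v)$ for the objective, $X$ for the feasible set, and $P$ for the feasible set of the LP relaxation.

*Decomposition Branching*, due to Yıldız, Boland, and Savelsbergh [7], is a branch-and-bound method [6] for instances of (1) with a block structure. Its branching rule contains strict inequalities. Replacing them with the help of a tolerance can remove every optimal solution. Halbig, Oertel, and Weninger [5] instead round the right-hand sides to multiples of $1/\Delta$, where $A$ is $\Delta$-regular in the sense of Appa and Kotnyek [1]. Their main theorem [5, Theorem 4.5] states that the resulting algorithm terminates with an exact optimum. Their four-step proof is the only one known to us. It uses a strengthening lemma to preserve lattice points and a separate count of branching inequalities to obtain termination.

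The contribution of this note is a proof in which one reformulation of the branching rule does both jobs. The algorithm, the theorem, and the idea of following an optimal lattice point through the tree belong to [5]. The description of a block by its cost and its shares in the linking rows is used in [2, 7]. Proving finiteness by showing that no integer vector occurs twice is also familiar, for example from outer approximation [3].

Section 2 proves the two elementary facts that we need. Section 3 describes the algorithm, reformulates its branching rule, and proves the theorem. Section 4 compares the proof with the original one.

## 2 Rounding and $\Delta$-Regularity

Rounding can be moved from one side of an inequality to the other (cf. [4, Section 3.1]). For all real numbers $a$ and $b$,

$$a\ge\lceil b\rceil \iff \lfloor a\rfloor\ge b \qquad\text{and}\qquad a\le\lceil b\rceil-1 \iff \lceil a\rceil<b. \tag{2}$$

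Indeed, both sides of the first equivalence say that $[b,a]$ contains an integer, and both sides of the second say that $[a,b)$ contains one.

As an illustration, take the inequality $x<\frac35$ with $\Delta=3$, which occurs in the example of [5, Section 4]. There it is rounded to $x\le\frac13$. By (2), this is the same as $\lceil 3x\rceil<\frac95$. The second form shows that $\frac35$ is removed together with every point that has the same value of $\lceil 3x\rceil$. It also shows that on multiples of $\frac13$ the condition is still $x<\frac35$.

The value of $\Delta$ comes from the following notion.

**Definition 2.1** ($\Delta$-Regularity [1]). Let $\Delta$ be a positive integer. The matrix $A$ is *$\Delta$-regular* if $\Delta R^{-1}$ is an integer matrix whenever $R$ is an invertible square submatrix of $A$.

The next statement is [5, Lemma 4.2]. We prove it directly by the usual argument for basic solutions.

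**Lemma 2.2** (Optimal Lattice Point). *If $A$ is $\Delta$-regular and $X$ is nonempty and bounded, then (1) has an optimal solution $v^*$ such that $\Delta v^*$ is integral.*

*Proof.* As $X$ is compact, an optimal solution exists. Let $y^*$ be its integer part and put $h=g-By^*\in\mathbb Z^m$. Let $x^*$ be a vertex of the polytope $\{x\ge0\mid Ax\ge h\}$ that minimizes $c^\top x$. Then $v^*=(x^*,y^*)$ is optimal. Let $J$ be the support of $x^*$, which we may assume to be nonempty. Since $x^*$ is a vertex, the rows of $A$ that are tight at $x^*$ have rank $|J|$ on the columns $J$. Hence $Rx^*_J=h_I$ for an invertible submatrix $R=A_{I,J}$, and $\Delta x^*_J=(\Delta R^{-1})h_I$ is integral. ∎

## 3 Analysis of Decomposition Branching

Let the variables be partitioned into blocks $v_q=(x_q,y_q)$ for $q\in[k]=\{1,\dots,k\}$. The first $p$ rows of (1) are *linking rows*, and every other row belongs to a single block. Let $X_q$ be the set of all $v_q\ge0$ that have integral $y_q$ and satisfy the rows of block $q$. Then (1) reads

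$$\min\Big\{\sum_{q\in[k]} f_q(v_q)\ \Big|\ v_q\in X_q\ \text{ for } q\in[k],\quad \sum_{q\in[k]} r_{qj}(v_q)\ge g_j\ \text{ for } j\in[p]\Big\}, \tag{3}$$

where $f_q$ and $r_{qj}$ are linear forms with integer coefficients.

### 3.1 Description of the Algorithm

We identify a node with the feasible set $N$ of its LP, so the root is $P$. Let $U$ be the objective value of the incumbent, with $U=\infty$ as long as there is none. The algorithm of [5], called $\Delta$DB, processes open nodes in any order until none is left. A node $N$ is processed as follows.

1. **Bounding.** If $N$ is empty, prune it. Otherwise compute a minimizer $w$ of $f$ on $N$, the *LP solution*. If $U\le f(w)$, the node may be pruned.

2. **Subproblems.** For a block with $w_q\in X_q$, put $u_q=w_q$ and $z_q=f_q(w_q)$. For any other block, put
$$z_q=\min\{f_q(v_q)\mid v_q\in X_q,\ \ r_{qj}(v_q)\ge r_{qj}(w_q)\ \text{ for } j\in[p]\} \tag{4}$$
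and let $u_q$ be a minimizer. If (4) is infeasible, put $z_q=\infty$. If $z_q\le f_q(w_q)$ for all $q$, then make $u=(u_1,\dots,u_k)$ the incumbent unless $U\le f(u)$, and prune $N$.

3. **Branching.** Otherwise choose a block $q$ with $z_q>f_q(w_q)$. For each of the inequalities
$$f_q(v_q)\ge\frac{\lceil\Delta z_q\rceil}{\Delta},\qquad r_{qj}(v_q)\le\frac{\lceil\Delta r_{qj}(w_q)\rceil-1}{\Delta}\quad (j\in[p]), \tag{5}$$
create a child by adding that inequality to $N$. The first child is omitted if $z_q=\infty$.

Step 2 includes the pruning of a node whose LP solution is integer feasible. In [5], Step 2 prunes when $z_q=f_q(w_q)$ for all $q$, and Step 3 takes the first block with $z_q>f_q(w_q)$. Both rules are covered by our description. One may also add to (4) any branching inequalities of $N$ that belong to block $q$. The proof below holds with or without them.

### 3.2 Reformulation of the Branching Rule

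Multiply (5) by $\Delta$ and apply (2). It follows that a point $v\in N$ lies in a child of $N$ if and only if

$$\lfloor\Delta f_q(v_q)\rfloor\ge\Delta z_q\qquad\text{or}\qquad\lceil\Delta r_{qj}(v_q)\rceil<\Delta r_{qj}(w_q)\ \text{ for some } j\in[p]. \tag{6}$$

For $z_q=\infty$ the first alternative is false, in agreement with the omitted child.

We call the list of all integers $\lfloor\Delta f_q(v_q)\rfloor$ and $\lceil\Delta r_{qj}(v_q)\rceil$, for $q\in[k]$ and $j\in[p]$, the *label* of $v$. Condition (6) depends on $v$ only through its label.

### 3.3 Proof of Termination and Exactness

The hypotheses are those of [5, Assumption 4.4].

**Assumption 3.1.** (i) Every subproblem is solved exactly. (ii) The arithmetic is exact. (iii) The set $P$ is bounded.

By (i) and (ii), Steps 1–3 are executed as written, without tolerances. By (iii), their minima are taken over compact sets. For (4) this holds because substituting a feasible $v_q$ for the block $w_q$ of $w$ gives a point of $P$.

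The following statement is [5, Theorem 4.5], together with the extension to infeasible problems that is noted there.

**Theorem 3.2** (Halbig, Oertel, and Weninger). *Let $A$ be $\Delta$-regular and let Assumption 3.1 hold. Then $\Delta$DB stops after finitely many nodes. If (1) is feasible, the final incumbent is an optimal solution. Otherwise no incumbent is found.*

*Proof.* *Termination.* At a branching, $w$ violates (6), since $f_q(w_q)<z_q$ and $\lceil a\rceil\ge a$ for all $a$. So no point of a child has the label of $w$, and the LP solutions along any path from the root have distinct labels. Only finitely many labels occur on the bounded set $P$, and each node has at most $p+1$ children. Hence the tree is finite.

*Exactness.* When Step 2 prunes, summing $r_{qj}(u_q)\ge r_{qj}(w_q)$ and $f_q(u_q)\le f_q(w_q)$ over $q$ gives $u\in X$ and $f(u)\le f(w)$. Thus a nonempty node is pruned only when $U\le f(w)$. Also, every incumbent is feasible, which settles the case $X=\emptyset$.

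If $X\neq\emptyset$, take $v^*$ from Lemma 2.2 and let $N$ be a deepest node containing it. Suppose that the algorithm branches at $N$ on block $q$. Since $\Delta v^*$ is integral, the rounding in (6) has no effect at $v^*$. So (6) says that $v_q^*$ costs at least $z_q$ or violates one of the $p$ linking inequalities of (4). This is true by the definition of $z_q$, because $v^*\in X\cap N$ satisfies all other constraints of the subproblem. Then a child contains $v^*$, contrary to the choice of $N$. Hence $N$ is pruned, and from then on $U\le f(w)\le f(v^*)$. ∎

**Remark 3.3.** The termination argument works for every $\Delta>0$. The exactness argument needs only one optimal solution at which all numbers $\Delta f_q(v_q^*)$ and $\Delta r_{qj}(v_q^*)$ are integers. The sole purpose of $\Delta$-regularity is to supply such a solution.

## 4 Comparison with the original Proof

Both proofs start from an optimal lattice point. In [5] it is obtained from the characterization of $\Delta$-regular matrices in [1, Theorem 17]. Lemma 2.2 needs only the easy direction of that result and proves it by solving one linear system. From there on, the present proof saves three arguments.

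- **No strengthening lemma.** The first step in [5] takes the validity of the strict disjunction from [7] and transfers it to (5) with the two-part Lemma 4.3. Here the rounded disjunction (6), read at $v^*$, follows at once from the definition of $z_q$. The equivalences (2) are as elementary as that lemma, but they apply to all real points and not only to lattice points. They therefore apply to the LP solutions, which is why they also give termination.

- **No count of inequalities.** The second step in [5] argues that only finitely many right-hand sides can occur, including those derived from the subproblem optima $z_q$. It then shows that no inequality is added twice, with one monotonicity argument for the linking rows and another for the objective. The label argument neither bounds a right-hand side nor compares two of them. It uses only that $w$ violates (6).

- **No review of all node outcomes.** The third step in [5] goes through pruning by bound, two kinds of pruning by infeasibility, and two kinds of pruning by optimality. It also returns to the lattice to discuss solutions found outside it. Here the inequality $U\le f(w)$ is applied at a single node.

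The number of labels can be much larger than the number of branching inequalities. The count in [5] is therefore better suited to estimating the depth of the tree, but the theorem makes no such estimate.

## 5 Conclusion

The rounded branching rule of [5] is the strict rule of [7] applied to rounded block costs and rounded linking shares. Written in this way, it discards one of finitely many labels at each branching and keeps an optimal lattice point. This proves termination and exactness under the original hypotheses, for every order of the nodes and every choice of the branching block.
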